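\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A One-Lemma Analysis of Serial Dictatorship for Roommates and Rooms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a roommate market, $2n$ agents with additive values for roommates and rooms must be placed in $n$ double rooms. Leng and Roy (2025) showed that serial dictatorship runs in time $O(n^2)$, is strategy-proof, is $4$-person stable, and is Pareto optimal when utilities are strict. They prove the last three properties by three separate arguments. We derive all three from one short lemma about the first agent whom two assignments treat differently. The proof uses no induction and no case distinction between agents who pick and agents who are picked. Ties are allowed except for Pareto optimality. For strategy-proofness, a tie must be broken without consulting the reports of other agents.
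\end{abstract}

\section{Introduction}
A roommate market consists of $2n$ agents and $n$ rooms with two places each. In the model of Chan et al.~\cite{chan}, an agent cares both about the room it gets and about the person it shares that room with. An assignment is \emph{$4$-person stable} (4PS) if no exchange of two agents benefits all four occupants of the two rooms involved. One would like to find such an assignment by a mechanism that is also Pareto optimal (PO) and strategy-proof (SP).

Leng and Roy~\cite[Theorem~5]{lr} showed that serial dictatorship (SD) is such a mechanism, provided that utilities are strict in the case of PO. In SD the agents take turns in a fixed order, and each one who is still unassigned picks a roommate and a room from those that remain.

\subsection{Our Contribution}
We give a shorter, self-contained proof of this theorem. Each of the three properties compares the output $\mu$ with a rival assignment $\nu$, and we make the comparison once. Consider the first agent whose roommate or room differs in $\mu$ and $\nu$. We show that this agent does not gain from $\nu$, and that if $\nu$ results from misreporting, then this agent is one of those who misreported. Each property then follows in a line or two, as Table~\ref{tab:summary} indicates.

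The proof is short because the state of the algorithm at any agent's turn can be read off its output. We therefore never have to follow two runs round by round. The same lemma gives strategy-proofness against coalitions whose members must all strictly gain, and the bound of $n^2-n$ on $2$-person blocking pairs from \cite[Theorem~6]{lr}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|l|l|}
\hline
 & \textbf{Rival $\nu$} & \textbf{The first moved agent} & \textbf{Needs}\\
\hline
\textbf{SP} & output after a misreport & is the liar, and does not gain & tie-breaking as in Section~\ref{sec:alg}\\
\textbf{4PS} & result of a swap & is one of the four, and does not gain & --\\
\textbf{PO} & any other assignment & loses & strict utilities\\
\hline
\end{tabular}
\caption{The three uses of Lemma~\ref{lem:first}.}
\label{tab:summary}
\end{table}

\subsection{Further Related Works}
Serial dictatorship is classical in the allocation of indivisible goods~\cite{svensson}, and Root and Ahn~\cite{ra} study it under general constraints, including roommate matching. Chan et al.~\cite{chan} already found a 4PS assignment in time $O(n^2)$ by a greedy procedure of this kind. Hosseini et al.~\cite{hnr} study how much welfare strategy-proof mechanisms can achieve with roommates and rooms.

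The idea of examining a first point of difference is standard and is not ours. Leng and Roy use the first of the four agents in a swap for 4PS, and the first agent who improves for PO. For SP they distinguish cases according to whether a falsely preferred roommate or room is still available \cite[Lemmas~4, 14 and~15]{lr}. For team formation, Wright and Vorobeychik~\cite[Proposition~2]{wv} prove SP directly and PO by a separate induction over the team captains.

The closest argument we know is that of Bade and Root~\cite[Lemma~5]{br}, for sequential dictatorships with strict preferences and no rooms. They take the first round at which the algorithm departs from a dominating matching, and the first round at which it departs from the outcome of a joint misreport. We replace these two rounds by one agent, defined from the two assignments alone. Our lemma uses only a weak inequality, so it allows ties and also covers stability. Our contribution is this simplification, and we use none of the cited results in the proof.

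\section{Model}
Let $N=\{1,\dots,2n\}$ be the agents and $R$ the set of $n$ rooms. In an \emph{instance}, each agent $i$ has a value $h_i(j)\ge 0$ for every other agent $j$ and a value $v_i(r)\ge 0$ for every room $r$. The pair $(h_i,v_i)$ is its \emph{report}.

A \emph{triple} is a set $\{i,j,r\}$ of two agents and one room. Its utility to $i$ is $u_i(\{i,j,r\})=h_i(j)+v_i(r)$. Utilities are \emph{strict} if no agent $i$ has the same utility for two different triples containing $i$. An \emph{assignment} $\mu$ is a partition of $N\cup R$ into triples, and $\mu(i)$ denotes the triple containing $i$. In passing from $\mu$ to an assignment $\nu$, agent $i$ is \emph{moved} if $\nu(i)\ne\mu(i)$. It \emph{gains} if $u_i(\nu(i))>u_i(\mu(i))$, and it \emph{loses} if the reverse strict inequality holds.

\smallskip\noindent\textbf{Stability}.
\emph{Swapping} agents $a$ and $c$ in different rooms replaces the triples $\{a,b,r\}$ and $\{c,d,s\}$ by $\{c,b,r\}$ and $\{a,d,s\}$. It moves exactly the four agents $a,b,c,d$. An assignment is 4PS if there is no swap in which all four gain. The pair $\{a,c\}$ is a \emph{$2$-person blocking pair} if both $a$ and $c$ gain from their swap.

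\smallskip\noindent\textbf{Pareto Optimality}.
An assignment is PO if there is no other assignment in which some agent gains and no agent loses.

\smallskip\noindent\textbf{Strategy-proofness}.
A mechanism maps instances to assignments. It is SP if no agent can gain, in terms of its true utility, by changing its report while the other reports stay fixed.

\smallskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:sd} describes the algorithm, proves the lemma, and deduces the theorem and two corollaries. Section~\ref{sec:conc} concludes.

\section{Serial Dictatorship (SD)}\label{sec:sd}

\subsection{SD Algorithm}\label{sec:alg}
Call an agent or a room \emph{free} if it lies in no triple formed so far.
\begin{enumerate}
\item \textbf{Order}: Fix any order of the agents, independently of the reports. After renaming, it is $1,2,\dots,2n$.
\item \textbf{Turns}: At its turn, agent $i$ does nothing if it is not free. Otherwise it \emph{picks} the triple $\{i,j,r\}$, where $j$ maximizes $h_i$ over the other free agents and $r$ maximizes $v_i$ over the free rooms.
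\end{enumerate}
There are always twice as many free agents as free rooms, so every pick is possible and the output is an assignment. By additivity, the pick maximizes $u_i$ over all triples that contain $i$ and consist of free elements.

Ties may be broken by any rule that depends only on the report of $i$ and the triples already formed. For the running time we assume that the rule takes $O(n)$ steps per pick, as choosing the smallest index does. Remark~\ref{rem:ties} shows that some convention on ties is necessary.

\subsection{The First Moved Agent}

\begin{lemma}\label{lem:first}
Let $\mu$ be the output of SD on an instance $I$, let $\nu\neq\mu$ be any assignment, and let $i$ be the first agent with $\nu(i)\ne\mu(i)$.
\begin{enumerate}
\item[(a)] For the utilities of $I$, we have $u_i(\nu(i))\le u_i(\mu(i))$.
\item[(b)] If $\nu$ is the output of SD on an instance $I'$, then the reports of $i$ in $I$ and $I'$ differ.
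\end{enumerate}
\end{lemma}

\begin{proof}
Every triple formed contains the agent who picked it, and every agent is assigned by the end of its turn. Hence
\begin{equation}\label{eq:state}
\text{the triples formed before the turn of $i$ are exactly $\mu(1),\dots,\mu(i-1)$,}
\end{equation}
possibly listed with repetitions. By the choice of $i$, these triples belong to both $\mu$ and $\nu$. The triple $\nu(i)$ does not belong to $\mu$, so it is a further part of the partition $\nu$ and is disjoint from all of them. Thus $i$ is free at its turn, and it picks $\mu(i)$ when it could have picked $\nu(i)$. This proves~(a).

In~(b), statement~\eqref{eq:state} applies to the run on $I'$ as well, with $\nu$ in place of $\mu$. So the same triples have been formed before the turn of $i$ in both runs. Since $i$ picks differently in the two runs, its reports differ.
\end{proof}

\begin{theorem}[Leng and Roy \cite{lr}]\label{thm:main}
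SD, as defined in Section~\ref{sec:alg}, is strategy-proof and runs in time $O(n^2)$. Its output is $4$-person stable, and is Pareto optimal when utilities are strict.
\end{theorem}

\begin{proof}
Let $\mu$ be the output on the true instance.

\emph{SP.} Suppose that a misreport by one agent changes the output. By~(b) that agent is the first moved agent, so by~(a) it does not gain.

\emph{4PS.} A swap moves exactly four agents, and by~(a) the first of them does not gain.

\emph{PO.} Let $\nu\ne\mu$. With strict utilities the inequality in~(a) is strict, because $\nu(i)\ne\mu(i)$. So some agent loses in $\nu$.

\emph{Time.} There are $n$ picks, and each scans $O(n)$ values.
\end{proof}

\begin{remark}\label{rem:ties}
Part~(a) does not use the convention on ties, so the 4PS and PO statements hold however ties are broken. Leng and Roy leave the choice among maximizers unspecified, but SP does need a convention. Take $n=2$, and let agent~$1$ be indifferent about everything. Suppose its ties are resolved by giving it agent~$2$ and the room that agent~$2$ reports to be worse. If agent~$2$ prefers one room to the other, it gains by exchanging its two room values.
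\end{remark}

\paragraph{Coalitions}
Lemma~\ref{lem:first} does not limit the number of agents who misreport.

\begin{corollary}
Under SD, no nonempty coalition can misreport so that all its members gain. If the true utilities are strict, every joint misreport that changes the output makes some member lose.
\end{corollary}

\begin{proof}
If the output changes, the first moved agent is a member by~(b). By~(a) it does not gain, and with strict utilities it loses.
\end{proof}

\paragraph{2-Person Stability}
The output of SD may have $2$-person blocking pairs, and the lemma recovers the known bound on their number.

\begin{corollary}[{\cite[Theorem~6]{lr}}]
The output of SD has at most $n^2-n$ $2$-person blocking pairs.
\end{corollary}

\begin{proof}
Fix two rooms, and let $i$ be the first of their four occupants. By~(a), agent $i$ gains from no swap between these rooms. Two of the four pairs with one agent in each room contain $i$, so at most two of the four block. The total is at most $2\binom n2=n^2-n$.
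\end{proof}

\section{Conclusion}\label{sec:conc}
The incentive, stability and efficiency guarantees of serial dictatorship in the roommate market all come from the first moved agent. Additivity served only to split a pick into a choice of roommate and a choice of room, which gives the $O(n^2)$ running time. If each agent instead picks a best free triple, the other statements hold with the same proofs for arbitrary utilities over roommate--room pairs, with strictness still required for PO. The trading-cycle and swapping algorithms of~\cite{lr} are separate from Theorem~\ref{thm:main}, and we have not treated them here.

\end{document}
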